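# Sharp Excess Risk Rates for Lipschitz Losses without the Bernstein Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Duan et al. (2023) state that empirical risk minimization over a class of entropy $p$ has excess risk of order $p/n$ for every Lipschitz loss, with no Bernstein condition. We show that this statement is false and determine the rates that can be attained. A two-stage estimator satisfies an oracle inequality in terms of the offset Rademacher complexity, with leading constant one and exponential tails. Its rate is $p/n+\gamma\sqrt{p/n}$, where $\gamma$ measures the skewness of the noise. The fast rate therefore holds for symmetric noise, where empirical risk minimization can still be as slow as $\sqrt{p/n}$. When the noise is independent of the predictor and has arbitrary shape, we construct one estimator that is not told the loss. Up to the choice of an intercept, it attains $p/n$ for all convex Lipschitz losses and, under finite variance, $p/n+p^{5/8}n^{-7/8}$ for all Lipschitz losses. We prove matching lower bounds.

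## 1. Introduction

Let $(X,Y)$ have an unknown law $P$ on $\mathcal X\times\mathbb R$, and let $\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d. sample. For a loss $\ell$, write $R(f)=\mathbb E\ell(Y,f(X))$, and let $R_n(f)$ be its empirical version. With $f^*$ a Bayes predictor, the excess risk is
$$\mathcal E(f)=R(f)-R(f^*).\tag{1}$$
We study (1) for estimators built from a class $\mathcal F$ of functions bounded by $B$. In informal statements, $p$ stands for the dimension or entropy of $\mathcal F$.

For a Lipschitz loss, the empirical risk minimizer (ERM) attains the rate $\sqrt{p/n}$. Localization improves this to $p/n$ under the Bernstein condition $\|f-f^*\|^2\le B_0\mathcal E(f)$ (Bartlett et al., 2005; Koltchinskii, 2006). Later work on Lipschitz losses keeps some form of this condition (Steinwart & Christmann, 2011; Alquier et al., 2019; Chinot et al., 2020). For the least absolute deviation (LAD) loss, the condition asks for enough noise mass near the median. The offset method of Liang et al. (2015) and Kanade et al. (2022) relies instead on curvature, which the LAD loss lacks.

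Duan et al. (2023) aim to dispense with both requirements. Let $g(x;f)\in[0,2\kappa B]$ be $\kappa$-Lipschitz in $f(x)$. Their Theorems 2.1 and 2.3 give, for any data-dependent $\hat f\in\mathcal F$,
$$\mathbb E\,g(X;\hat f)\le 3\,\mathbb E\frac1n\sum_{i=1}^n g(X_i;\hat f)+r_n,\qquad r_n=\frac{8B\kappa}{n}\big(1+\log\mathbb EN_\infty(\delta,\mathcal F,\mathbb X)\big)+8\kappa\delta.\tag{2}$$
Taking $g$ to be the conditional excess risk, they conclude that the ERM satisfies
$$\mathbb E\,\mathcal E(\hat f)\le 3\inf_{f\in\mathcal F}\mathcal E(f)+r_n.\tag{3}$$

Inequality (2) is correct. The passage to (3), in their Theorems 3.3 and 4.2, bounds an expectation at the random $\hat f$ by the supremum of the expectations at fixed $f$. This step is invalid, and Theorem 2.8 below shows that no estimator satisfies (3) under their hypotheses. To our knowledge, the best valid general rate without a Bernstein-type or curvature condition has remained $\sqrt{p/n}$.

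Our contributions are as follows.

(i) We replace (3) by an oracle inequality with leading constant one and exponential tails. It gives the fast rate with no Bernstein condition when the noise has zero skewness, and it gives the usual localized rate when that condition does hold.

(ii) For independent noise of arbitrary shape, we remove the complexity from the slow term, for all Lipschitz losses simultaneously. Up to an intercept, the minimax rate of this problem is $p/n+p^{5/8}n^{-7/8}$.

(iii) We prove that these rates are optimal and that the ERM misses them. For every convex class, the offset Rademacher complexity equals the minimax LAD excess risk under symmetric noise, up to logarithms.

Several ingredients are borrowed. Huber regression under symmetric noise without moments was analysed by d'Orsi et al. (2021). Regularization towards an auxiliary predictor appears in Kuzborskij & Orabona (2017), and combinations of LAD and least squares appear in Dodge & Jurečková (2000). Estimation through independence of residuals goes back to Manski (1983) and Brown & Wegkamp (2002), and we use pairwise tests in the manner of Birgé (2006). Gopalan et al. (2022) formulated the goal of one predictor for many losses. Our centred $L^1$ statistic and Lemma A.2 are modelled on the closeness test of Diakonikolas et al. (2021). Our last lower bound uses random sign perturbations as in Paninski (2008).

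### 1.1. Outlines

Section 2 states the upper and lower bounds. Sections 3 and 4 apply them to parametric and nonparametric models, and Section 5 concludes. Appendices A to C contain the proofs.

### 1.2. Notations

The norms of $L^2(P_X)$, $L^1(P_X)$ and the empirical $L^2$ space are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_n$. The empirical measure is $P_n$, and the $\tau_i$ are independent Rademacher signs. We write $N_q(\delta,\mathcal F,\mathbb X)$ for the empirical $L^q$ covering number on $\mathbb X=(X_i)_{i\le n}$. The letters $c,C$ in bounds denote positive universal constants, and $n\ge4$.

Only differences of risks occur, so $Y$ need not be integrable. We assume that the minimizers we use exist, including Bayes predictors, and that suprema are measurable.

## 2. Main Results

### 2.1. One loss and arbitrary noise

The offset Rademacher complexity of a class $\mathcal H$ is
$$\mathcal R_n^{\rm off}(\mathcal H,\beta)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\big(\tau_ih(X_i)-\beta h(X_i)^2\big).$$
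Throughout, $\mathcal H=\{\lambda(f-g):f,g\in\mathcal F,\ 0\le\lambda\le1\}$. Our one standing assumption fixes the scale of the response.

**Assumption 2.1.** All $f\in\mathcal F$ satisfy $|f|\le B$, and $s\ge B$ is such that $\mathbb P(|Y|\le s\mid X)\ge3/4$ almost surely.

Let $\rho$ be the Huber function, equal to $u^2/(2s)$ for $|u|\le4s$ and to $4|u|-8s$ otherwise. Define the *centre* and the *skewness* by
$$m(x)=\arg\min_{a\in\mathbb R}\mathbb E[\rho(Y-a)-\rho(Y)\mid X=x],\qquad\gamma=\|f^*-m\|.$$
If $Y-f^*(X)$ is conditionally symmetric, then $\gamma=0$. If $|Y|\le s$, then $m$ is the conditional mean, and for the LAD loss $\gamma$ is the distance between mean and median.

For a $\kappa$-Lipschitz loss and a parameter $\eta>0$, our estimator is
$$\tilde f\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\rho(Y_i-f(X_i)),\qquad\hat f\in\arg\min_{f\in\mathcal F}\big\{R_n(f)+K\kappa\eta\|f-\tilde f\|_n\big\},\tag{4}$$
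where $K$ is the universal constant of Lemma A.1.

**Theorem 2.2 (Oracle inequality).** *Let Assumption 2.1 hold, and let $\ell$ be $\kappa$-Lipschitz in its second argument. Let $t\ge\max(1,\log\log n)$ and*
$$\eta^2\ge\frac1s\mathcal R_n^{\rm off}(\mathcal H,1/s)+\frac tn.$$
*For each $f\in\mathcal F$, with probability at least $1-e^{-t}$,*
$$\mathcal E(\hat f)\le\mathcal E(f)+C\kappa\eta\min\big\{\|f-m\|,\|f-\hat f\|\big\}+C\kappa s\eta^2.\tag{5}$$

The following standard estimates supply $\eta$.

**Proposition 2.3.** *Let $|f|\le B\le s$ on $\mathcal F$, and write $\mathcal R=\mathcal R_n^{\rm off}(\mathcal H,1/s)$.*

*(i) For $\delta>0$, we have $\mathcal R\le Cs\big(1+\log\mathbb EN_\infty(\delta,\mathcal F,\mathbb X)\big)/n+C\delta$.*

*(ii) If $\mathcal F$ consists of $k$-sparse linear combinations of $d$ features, then $\mathcal R\le Csk\log(ed/k)/n$.*

*(iii) If $\log N_2(\delta,\mathcal H,\mathbb X)\le H(\delta)$ for all samples, then for $0\le\alpha\le r$,*
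$$\mathcal R\le C\Big\{\frac{sH(r)}n+\frac{r^2}s+\alpha+\frac1{\sqrt n}\int_\alpha^r\sqrt{H(\delta)}\,d\delta\Big\}.$$

*Remark 2.4.* Suppose that $f^*\in\mathcal F$ and $\eta^2\asymp p/n$. The first branch of (5) gives
$$\mathcal E(\hat f)\le C\kappa\big(\gamma\sqrt{p/n}+sp/n\big).$$
This is the fast rate whenever $\gamma\lesssim s\sqrt{p/n}$. The noise may be heteroscedastic, discrete or heavy-tailed, with arbitrarily little mass near zero. Under the Bernstein condition, the second branch gives $\mathcal E(\hat f)\le C(\kappa^2B_0+\kappa s)\eta^2$ for any $\gamma$. The estimator knows neither $\gamma$ nor $B_0$. Choosing $t=\log n$ gives the same bounds in expectation.

### 2.2. All losses and independent noise

We now consider the model
$$Y=f_0(X)+\varepsilon,\qquad |f_0|\le B,\qquad\varepsilon\text{ independent of }X,\tag{6}$$
with unknown noise law, and losses $\ell(y,a)=\phi(y-a)$. Let $\Phi_{\rm lip}$ be the set of all 1-Lipschitz $\phi$. Let $\Phi_{\rm bv}\subset\Phi_{\rm lip}$ consist of those whose derivative has total variation at most 4. This subset contains all convex 1-Lipschitz losses and the normalized Cauchy loss, hence all four robust losses of Duan et al. (2023).

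In model (6), each loss has a Bayes predictor of the form $f_0+a_\phi$. A single estimator can therefore serve all losses only up to an intercept, and we define
$$\overline{\mathcal E}_\phi(f)=\inf_{a\in\mathbb R}\mathcal E_\phi(f+a).$$

Let $\mathcal F$ be finite, let $N=\lfloor n/2\rfloor$, and put $X_i'=X_{N+i}$. For a pair $f,g$ and $i\le N$, set
$$U_i=Y_i-g(X_i),\qquad D_i=(g-f)(X_i)-(g-f)(X_i'),\qquad V_i=U_i+D_i.$$
When $f=f_0$, the variables $U_i$ and $V_i$ have the same law. We test this with
$$T_1(f,g)=\sup_{\phi\in\Phi_{\rm bv}}\frac1N\sum_i\big[\phi(V_i)-\phi(U_i)\big],$$
$$T_2(f,g)=\sup_{\phi\in\Phi_{\rm lip}}\frac1N\sum_i\big[\phi(V_i)-\phi(U_i)\big]-\mathbb E_\tau\sup_{\phi\in\Phi_{\rm lip}}\frac1N\sum_i\tau_i\big[\phi(V_i)-\phi(U_i)\big].$$
The estimator combines the two statistics with a quadratic offset:
$$\check f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}\Big\{\max(T_1,T_2)(f,g)-\frac1{100sN}\sum_iD_i^2\Big\}.\tag{7}$$

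**Theorem 2.5 (One estimator for all losses).** *Assume (6) and Assumption 2.1. For $t\ge1$, put*
$$\zeta=\frac{s(\log|\mathcal F|+t)}n+\min_{f\in\mathcal F}\|f-f_0\|_1.$$
*With probability at least $1-e^{-t}$, the following hold.*

*(i) For all $\phi\in\Phi_{\rm bv}$, we have $\overline{\mathcal E}_\phi(\check f)\le C\zeta$.*

*(ii) If $\mathbb E\varepsilon^2\le s^2$, then for all $\phi\in\Phi_{\rm lip}$,*
$$\overline{\mathcal E}_\phi(\check f)\le C\zeta+Cs^{3/8}\zeta^{5/8}n^{-1/4}.$$

*In both cases an intercept within $2B$ of $a_\phi$ attains the bound.*

Fitting the intercept adds a term that does not involve the complexity of $\mathcal F$.

**Corollary 2.6.** *In either case of Theorem 2.5, suppose $|a_\phi|\le2B$. Let $\hat a$ minimize the empirical $\phi$-risk of $\check f+a$ over $|a|\le4B$ on $n$ further observations. Then*
$$\mathbb E\,\mathcal E_\phi(\check f+\hat a)\le C\Big\{\frac{s\log|\mathcal F|}n+\frac s{\sqrt n}+\min_{f\in\mathcal F}\|f-f_0\|_1\Big\}.$$

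*Remark 2.7.* For infinite $\mathcal F$, apply (7) to a subset that forms a $2\delta$-cover on an independent sample $\mathbb X$. Its size can be taken at most $N_\infty(\delta,\mathcal F,\mathbb X)$. Inequality (2), with $g(x;f)=|f(x)-f'(x)|$ for a fixed $f'\in\mathcal F$, bounds the expected $L^1$ distance from $f'$ to this subset. Hence, for $t=1$,
$$\mathbb E\zeta\le C\Big\{\frac sn\big(1+\log\mathbb EN_\infty(\delta,\mathcal F,\mathbb X)\big)+\delta+\inf_{f\in\mathcal F}\|f-f_0\|_1\Big\}.$$

### 2.3. Optimality

Call a law *admissible* if Assumption 2.1 holds and $f^*\in\mathcal F$. Let $\mathcal Q_p$ be the class of all functions from $\{1,\dots,p\}$ to $[-B,B]$.

**Theorem 2.8 (Lower bounds for one loss).** *Let $\ell$ be the LAD loss, $s\ge3B$ and $1\le p\le n$.*

*(i) Let $\mathcal F=\mathcal Q_p$ and $0\le\gamma\le B$. Every estimator has expected excess risk at least $c\gamma\sqrt{p/n}$ under some admissible law of skewness at most $\gamma$. If $p\ge2$, it also has expected excess risk at least $c\min\{sp/n,B\sqrt{p/n}\}$ under some admissible law with independent symmetric noise.*

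*(ii) Under some admissible law with independent symmetric noise, every ERM over $\mathcal Q_p$ has expected excess risk at least $cB\sqrt{p/n}$.*

*(iii) Let $\mathcal F$ be any convex class and $s=3B$. Let $\mathcal M_n$ be the minimax expected excess risk over admissible laws with independent symmetric noise, and let $\overline{\mathcal R}_n=\sup_{P_X}\mathcal R_n^{\rm off}(\mathcal H,1/s)$. Then*
$$\frac{c\,\overline{\mathcal R}_n}{\log^{3/2}n}-\frac Bn\le\mathcal M_n\le C\Big(\overline{\mathcal R}_n+\frac{B\log n}n\Big).$$

Part (i) with $p=1$ and $\gamma=B$ gives the lower bound $cB/\sqrt n$ for the class of constants. This disproves (3). It also shows that the term of order $n^{-1/2}$ in Corollary 2.6 is necessary.

For $\log n\le p\le n$, part (i) matches the better of Theorem 2.2 and the usual ERM bound. The minimax rate over $\mathcal Q_p$ at skewness $\gamma\le B$ is thus
$$\min\big\{B\sqrt{p/n},\ \gamma\sqrt{p/n}+sp/n\big\}.$$

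**Theorem 2.9 (Lower bounds for all losses).** *There is a universal $p_0$ such that the following hold for $p_0\le p\le n$ and $B=s=1$. All laws below satisfy (6), Assumption 2.1, $f_0\in\mathcal F$ and $\mathbb E\varepsilon^2\le1$.*

*(i) There is a class of $2^p$ functions for which every estimator $\hat f$ has $\mathbb E\overline{\mathcal E}_{\rm LAD}(\hat f)\ge cp/n$ under some law.*

*(ii) If $p^3\le n$, there is a class of $2^p$ functions for which every estimator $\hat f$ has $\mathbb E\overline{\mathcal E}_\phi(\hat f)\ge c\,p^{5/8}n^{-7/8}$ for some law and some $\phi\in\Phi_{\rm lip}$.*

Both parts of Theorem 2.5 are therefore sharp up to constants. Up to an intercept, one estimator can be fast for all Lipschitz losses exactly when $p\gtrsim n^{1/3}$.

## 3. Applications in Parametric Models

Let $\varphi:\mathcal X\to\mathbb R^d$ satisfy $\|\varphi(x)\|_2\le B_\varphi$, put $B=B_\varphi B_\theta$, and let
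$$\mathcal F=\{\varphi^T\theta:\|\theta\|_2\le B_\theta,\ \|\theta\|_0\le k\}.$$
The case $k=d$ is ordinary linear regression.

**Corollary 3.1 (Sparse linear regression).** *Let Assumption 2.1 hold and $t\ge\max(1,\log\log n)$. Each of the following holds with probability at least $1-e^{-t}$.*

*(i) Let $\ell$ be $\kappa$-Lipschitz, $f^*\in\mathcal F$ and $p=k\log(ed/k)+t$. The estimator (4) with $\eta^2=Cp/n$ satisfies*
$$\mathcal E(\hat f)\le C\kappa\big(\gamma\sqrt{p/n}+sp/n\big).$$

*(ii) In model (6) with $f_0\in\mathcal F$, the estimator (7) on a uniform $B/n$-net satisfies*
$$\sup_{\phi\in\Phi_{\rm bv}}\overline{\mathcal E}_\phi(\check f)\le Cs\,\frac{k\log(edn/k)+t}n.$$

For symmetric noise, part (i) attains the LAD rates stated in Corollary 3.6 and Theorem 3.14 of Duan et al. (2023), without the factor $\log n$ that multiplies the dimension there. It needs no eigenvalue condition on the design and no noise density.

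## 4. Applications in Nonparametric Models

The first result is a valid form of Lemma 4.8 of Duan et al. (2023). It applies in particular to bounded ReLU networks.

**Corollary 4.1 (Misspecified classes).** *Let Assumption 2.1 hold, let $\ell$ be $\kappa$-Lipschitz, and suppose that $|f^*|\le B$ and $\gamma=0$. For every $\delta>0$, the estimator (4) with a suitable $\eta$ satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le C\kappa\Big\{\frac sn\big(\log n+\log\mathbb EN_\infty(\delta,\mathcal F,\mathbb X)\big)+\delta+\inf_{f\in\mathcal F}\|f-f^*\|_1\Big\}.$$

For a Hölder ball of smoothness $\varsigma$ on $[0,1]^d$, a bound of this form yields $n^{-\varsigma/(\varsigma+d)}$. Theorem 2.2 gives a faster rate.

**Corollary 4.2 (Hölder classes).** *In Corollary 4.1, let $\mathcal F$ be such a Hölder ball, with $f^*\in\mathcal F$. Then, for a suitable $\eta$,*
$$\mathbb E\,\mathcal E(\hat f)=\begin{cases}\mathcal O\big(n^{-2\varsigma/(2\varsigma+d)}\big),&\varsigma>d/2,\\ \mathcal O\big(n^{-\varsigma/d}\big),&\varsigma<d/2.\end{cases}$$
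*For the LAD loss and $s\ge3B$, both rates are minimax optimal over admissible laws with symmetric noise.*

## 5. Conclusion and Further Work

Lipschitz continuity and identifiability alone do not give fast rates. The slow term can, however, be made proportional to the skewness of the noise. Under independent noise it can be confined to one scalar parameter. Both gains require an estimator other than the ERM.

We leave open whether the estimator (7) has an efficiently computable counterpart, and whether a complexity measure can close the logarithmic gap in Theorem 2.8(iii).

## A. Proofs in Section 2

### A.1. Proof of Theorem 2.2

Rescale so that $s=\kappa=1$, and denote the comparator by $f^\circ$. We first express the usual localization bound through the offset complexity.

**Lemma A.1.** *There is a universal $K$ with the following property. Let $\Gamma(z,a)$ be $L$-Lipschitz in $a\in[-1,1]$, where $z=(x,y)$. Put $\Gamma_f(z)=\Gamma(z,f(x))-\Gamma(z,f^\circ(x))$. With probability at least $1-e^{-t}/3$,*
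$$|(P-P_n)\Gamma_f|\le KL\eta\big(\|f-f^\circ\|+\eta\big)\quad\text{for all }f\in\mathcal F.$$

*Proof.* Let $\psi(r)=\mathbb E\sup n^{-1}\sum_i\tau_ih(X_i)$, with the supremum over $h\in\mathcal H$ such that $\|h\|\le r$. Since $|h|\le2$, symmetrization and contraction give $\mathbb E\sup\|h\|_n^2\le r^2+8\psi(r)$ over the same set. For $0<\lambda\le1/16$ we have $\lambda h\in\mathcal H$, so
$$\psi(r)\le\eta^2/\lambda+\lambda\big(r^2+8\psi(r)\big).$$
For $r\ge\eta$, the choice $\lambda=\eta/(16r)$ gives $\psi(r)\le33\eta r$.

Let $Z_r=\sup_{\|f-f^\circ\|\le r}|(P-P_n)\Gamma_f|$. As $\mathcal H=-\mathcal H$, symmetrization and contraction give $\mathbb EZ_r\le4L\psi(r)$. The functions involved are bounded by $2L$ and have variance at most $L^2r^2$. By Talagrand's inequality (Bousquet, 2002), with probability at least $1-e^{-u}$,
$$Z_r\le2\mathbb EZ_r+CL\big(r\sqrt{u/n}+u/n\big).$$

Apply this at $r_j=2^j\eta$ for $0\le j\le J$, where $J$ is the least index with $r_J\ge2$. Since $\eta\ge n^{-1/2}$, we may take $u=t+\log(3J+3)\le Ct$. A union bound gives $Z_{r_j}\le CL\eta r_j$ for all these $j$. The least $j$ with $\|f-f^\circ\|\le r_j$ satisfies $r_j\le2\|f-f^\circ\|+\eta$, which proves the lemma. □

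Apply the lemma to $\ell(y,a)$, to $\rho(y-a)$ and to $(a-f^\circ(x))^2$, and work on the intersection of the three events. The third application gives $|\|h\|_n^2-\|h\|^2|\le4K\eta(\|h\|+\eta)$ for $h=f-f^\circ$. Treating $\|h\|\le\eta$ and $\|h\|>\eta$ separately, we obtain
$$\big|\|f-f^\circ\|_n-\|f-f^\circ\|\big|\le C\eta\quad\text{for all }f\in\mathcal F.\tag{A.1}$$

*First stage.* The conditional Huber risk is convex in $a$. By Assumption 2.1, its derivative at $a=3$ is at least $\frac34\cdot2-\frac14\cdot4>0$. Likewise it is negative at $a=-3$. On $[-3,3]$ the second derivative lies between $3/4$ and $1$ almost everywhere. Thus $m$ is well defined, $|m|<3$, and
$$\mathbb E\big[\rho(Y-f(X))-\rho(Y-f^\circ(X))\big]\ge\tfrac38\|f-m\|^2-\tfrac12\|f^\circ-m\|^2\ge\tfrac3{16}\|f-f^\circ\|^2-\tfrac78\|f^\circ-m\|^2.$$
At $f=\tilde f$, the left side is at most $4K\eta(\|\tilde f-f^\circ\|+\eta)$. Solving this quadratic inequality and using (A.1) gives
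$$\|\tilde f-f^\circ\|_n\le C\big(\|f^\circ-m\|+\eta\big).\tag{A.2}$$

*Second stage.* Lemma A.1, (A.1) and the definition of $\hat f$ yield
$$R(\hat f)-R(f^\circ)\le K\eta\big(\|\hat f-f^\circ\|_n+\|f^\circ-\tilde f\|_n-\|\hat f-\tilde f\|_n\big)+C\eta^2.$$
By the triangle inequality, the bracket is at most $2\min\{\|\hat f-f^\circ\|_n,\|f^\circ-\tilde f\|_n\}$. Now (A.1) and (A.2) give (5). □

### A.2. Proof of Proposition 2.3

If the sample vector of $h$ is a multiple of a unit vector $u\in\mathbb R^n$, then
$$\frac1n\sum_i\big(\tau_ih(X_i)-h(X_i)^2/s\big)\le\frac s{4n}\langle u,\tau\rangle^2.$$
For any $M$ unit vectors, Hoeffding's inequality gives $\mathbb E\max_u\langle u,\tau\rangle^2\le C\log(2M)$.

For (i), replace $f$ and $g$ by elements of a $\delta$-cover clipped to $[-B,B]$. This changes the offset sum by at most $10\delta$ and leaves at most $N_\infty^2$ directions. Jensen's inequality completes the bound.

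For (ii), the sample vectors lie in at most $\binom dk^2$ subspaces of dimension at most $2k$. The unit sphere of each has a $1/2$-net of size at most $5^{2k}$. Passing to these nets costs a factor 4.

Part (iii) is the chaining bound of Liang et al. (2015). Write $h=h'+(h-h')$ with $h'$ in an $r$-cover, and use $\|h\|_n^2\ge\frac12\|h'\|_n^2-r^2$. The cover contributes at most $sH(r)/n$ by the exponential moment bound. Dudley's inequality bounds the contribution of $h-h'$. □

### A.3. Proofs of Theorem 2.5 and Corollary 2.6

The next lemma measures the signal that remains after the Rademacher average is subtracted in $T_2$.

**Lemma A.2.** *Let $N\ge2$, and let $\chi_i$ be i.i.d. in $\{-1,0,1\}$ with mean $\mu$ and $\mathbb P(\chi_i\ne0)=v$. Put*
$$G=\mathbb E\Big|\sum_{i\le N}\chi_i\Big|-\mathbb E\Big|\sum_{i\le N}\tau_i\chi_i\Big|.$$
*Then $G=0$ if $\mu=0$, and in general*
$$G\ge c\min\Big\{N|\mu|,\ \frac{N^2\mu^2}{\sqrt{1+Nv}}\Big\}.$$

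*Proof.* Fix $v>0$ and regard $G$ as a function of $\mu\in[-v,v]$. It is even and vanishes at zero. Let $S=\chi_1+\dots+\chi_{N-2}$. Since $\mathbb P(\chi_i=\pm1)=(v\pm\mu)/2$, differentiating twice gives
$$G''(\mu)=\frac{N(N-1)}4\,\mathbb E\big(|S+2|-2|S|+|S-2|\big)\ge\frac{N(N-1)}2\,\mathbb P(|S|\le1).$$
In particular $G$ is convex.

Let $|\mu|\le\mu_0=\min\{v/2,\sqrt{v/N}\}$. Given that $S$ has $k$ nonzero terms, the central binomial estimate shows that $|S|\le1$ with probability at least $c(1-\mu^2/v^2)^{k/2}/\sqrt{k+1}$. With probability at least $1/2$ we have $k\le2Nv$, and then $(1-\mu^2/v^2)^{k/2}\ge e^{-2}$. Hence $G''\ge cN^2/\sqrt{1+Nv}$ on $[-\mu_0,\mu_0]$.

By convexity and $|\mu|\le v$, it follows for every $\mu$ that
$$G(\mu)\ge\frac{cN^2}{\sqrt{1+Nv}}\,|\mu|\min\{|\mu|,\sqrt{v/N}\}.$$
If $|\mu|>\sqrt{v/N}$, then $Nv>1$ and the right side is at least $cN|\mu|$. □

*Proof of Theorem 2.5.* Rescale so that $s=1$; then $|D_i|\le4$. Let $f^\circ$ attain $\alpha=\min_{f\in\mathcal F}\|f-f_0\|_1$. For a fixed pair $(f,g)$, define
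$$Q=\mathbb ED_1^2,\qquad\overline T_1=\sup_{\phi\in\Phi_{\rm bv}}\mathbb E[\phi(V_1)-\phi(U_1)],\qquad\overline T_2=\mathbb ET_2.$$

*Step 1: concentration.* We use the martingale argument of Yurinskii (1974). Let $Z$ be one of $NT_1$, $NT_2$ and $\sum_iD_i^2$. Replacing the triple $(X_i,Y_i,X_i')$ changes $Z$ by at most four times the sum of the old and new values of $|D_i|$. The $i$th Doob martingale difference of $Z$ is therefore bounded by $4|D_i|+4\mathbb E|D_i|\le32$, and its conditional variance is at most $64Q$. Thus
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{64\lambda^2NQ}\qquad(|\lambda|\le1/32).$$
A small constant $|\lambda|$ gives $|Z-\mathbb EZ|/N\le Q/400+Cu/N$ with probability at least $1-2e^{-u}$.

To compare $\mathbb ET_1$ with $\overline T_1$, write
$$\phi(V_i)-\phi(U_i)=D_i\int_0^1\phi'(U_i+wD_i)\,dw.$$
For fixed $w$, sort the indices by $U_i+wD_i$. For every $\phi\in\Phi_{\rm bv}$, summation by parts bounds $|\sum_i\tau_iD_i\phi'(U_i+wD_i)|$ by five times the largest absolute partial sum of the $\tau_iD_i$. Doob's inequality and symmetrization then give
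$$|\mathbb ET_1-\overline T_1|\le20\sqrt{Q/N}\le Q/400+C/N.$$

By a union bound, with probability at least $1-e^{-t}$, all pairs in $\mathcal F$ satisfy
$$|T_j-\overline T_j|\le\frac Q{200}+C\zeta\quad(j=1,2),\qquad\Big|\frac1N\sum_iD_i^2-Q\Big|\le\frac Q2+C\zeta.\tag{A.3}$$
We work on this event.

*Step 2: the criterion at $f^\circ$.* Put $\chi_i(u)=\mathbf 1\{U_i\le u\}-\mathbf 1\{V_i\le u\}$, and let $\mu_u,v_u,G_u$ be the corresponding quantities of Lemma A.2. We have $\phi(V_i)-\phi(U_i)=\int\phi'\chi_i$. Suprema over $\Phi_{\rm lip}$ are therefore $L^1(\mathbb R)$ norms, and
$$\overline T_2=\frac1N\int G_u\,du,\qquad W:=\sup_{\phi\in\Phi_{\rm lip}}\mathbb E[\phi(V_1)-\phi(U_1)]=\int|\mu_u|\,du.\tag{A.4}$$

For $f=f_0$, we have $U_1=\varepsilon_1-(g-f_0)(X_1)$ and $V_1=\varepsilon_1-(g-f_0)(X_1')$. These have the same law, so $\overline T_1=\overline T_2=0$. Replacing $f_0$ by $f^\circ$ leaves $U_1$ unchanged and moves $V_1$ by at most $2\alpha$ in mean absolute value. Hence $\overline T_j(f^\circ,g)\le4\alpha$ for every $g$. By (A.3), the minimum in (7) is at most $C\zeta$.

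*Step 3: part (i).* From now on, all population quantities are evaluated at $(f,g)=(\check f,f^\circ)$, treated as a fixed pair. Step 2 and (A.3) give $\overline T_j\le C\zeta+Q/50$.

Let $\phi$ be the convex function whose derivative is $u/6$ clipped to $[-1,1]$. The variable $D_1$ is centred and independent of $\varepsilon_1$, and $\mathbb P(|\varepsilon_1|\le2)\ge3/4$. Since $\mathbb E|U_1-\varepsilon_1|=\alpha$,
$$\overline T_1\ge\mathbb E\big[\phi(\varepsilon_1+D_1)-\phi(\varepsilon_1)-\phi'(\varepsilon_1)D_1\big]-2\alpha\ge\frac Q{16}-2\alpha.$$
Consequently
$$Q+\overline T_1+\overline T_2\le C\zeta.\tag{A.5}$$

Now $V_1=Y_1-\check f(X_1)-(f^\circ-\check f)(X_1')$. The last term is an independent random intercept in $[-2B,2B]$. Both families of losses are closed under translation, so we may apply the definition of $\overline T_1$ to $\phi(\cdot-a_\phi)$. For $\phi\in\Phi_{\rm bv}$ this gives
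$$\min_{|a-a_\phi|\le2B}\mathcal E_\phi(\check f+a)\le\mathcal E_\phi(f^\circ+a_\phi)+\overline T_1\le\alpha+\overline T_1.$$
This proves (i). For $\phi\in\Phi_{\rm lip}$, the same inequality holds with $W$ in place of $\overline T_1$.

*Step 4: part (ii).* The function $\chi_1$ is supported on an interval of length $|D_1|$ contained in $\{|u|\le|\varepsilon_1|+4\}$. Independence, $\mathbb E\varepsilon^2\le1$ and (A.5) give
$$\int(1+u^2)v_u\,du\le C\,\mathbb E|D_1|\le C\zeta^{1/2}.$$
By Cauchy–Schwarz, $\int\sqrt{v_u}\,du\le C\zeta^{1/4}$. Set $A=\zeta^{1/4}N^{1/2}$. Since $|\mu_u|\le v_u$,
$$\int_{|u|>A}|\mu_u|\,du\le\frac{C\zeta^{1/2}}{A^2}=\frac CN,\qquad\frac1N\int_{-A}^A\sqrt{1+Nv_u}\,du\le C\zeta^{1/4}N^{-1/2}.$$
Lemma A.2 gives $N|\mu_u|\le CG_u+C\big(G_u\sqrt{1+Nv_u}\big)^{1/2}$. Integrating over $[-A,A]$ and using Cauchy–Schwarz, (A.4) and (A.5), we obtain
$$W\le\frac CN+C\overline T_2+C\big(\overline T_2\,\zeta^{1/4}N^{-1/2}\big)^{1/2}\le C\zeta+C\zeta^{5/8}n^{-1/4}.\qquad\square$$

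*Proof of Corollary 2.6.* With $s=1$, Young's inequality gives $\zeta^{5/8}n^{-1/4}\le\zeta+n^{-2/3}$. The estimator does not depend on $t$, so the tail bound of Theorem 2.5 can be integrated. Conditionally on $\check f$, symmetrization and contraction show that fitting $a\in[-4B,4B]$ costs at most $CB/\sqrt n$ in expectation. □

### A.4. Proof of Theorem 2.8

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Suppose that sample laws are indexed by sign vectors, and that neighbouring laws have Kullback–Leibler divergence at most 2. Then, under the uniform prior, every estimator errs on a constant fraction of the signs in expectation.

**Lemma A.3.** *Let $s\ge3B$ and $q\ge1$. Suppose that the restriction of $\mathcal F$ to some $q+1$ points contains a translate of $[-b,b]^{q+1}$. Then the minimax LAD excess risk over admissible laws with independent centred Gaussian noise is at least*
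$$c\min\{b,\ b\sqrt{q/n},\ sq/n\}.$$

*Proof.* Note that $b\le B\le s/3$. Put
$$\sigma=\min\big\{s/3,\ b\max(1,\sqrt{n/q})\big\},\qquad w=\min\big\{1/q,\ \sigma^2/(nb^2)\big\}.$$
Give mass $w$ to each of $q$ points, and let $f_0$ differ there from the centre of the cube by $\pm b$. Put the remaining mass on the last point, where $f_0$ is held fixed. With $N(0,\sigma^2)$ noise, Assumption 2.1 holds because $B+2\sigma\le s$.

Neighbouring laws have divergence $2nwb^2/\sigma^2\le2$. A prediction at distance at least $b$ from $f_0(x)$ has conditional excess risk at least $cb^2/\sigma$, since $b\le\sigma$. Assouad's lemma gives the lower bound $cqwb^2/\sigma$. Substituting $\sigma$ and $w$ proves the claim. □

*Part (i).* The second assertion is Lemma A.3 with $q=p-1$ and $b=B$.

For the first, assume $\gamma>0$. Let $X$ be uniform and $Y\in\{\pm\gamma\}$, with
$$\mathbb P(Y=\gamma\mid X=j)=\frac{1+h\theta_j}2,\qquad h=\frac12\sqrt{p/n},\qquad\theta\in\{\pm1\}^p.$$
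Then $f^*(j)=\gamma\theta_j$ and $m(j)=h\gamma\theta_j$, so the skewness is at most $\gamma$. Neighbouring laws have divergence at most $3nh^2/p<1$. A prediction $a$ with $a\theta_j\le0$ has conditional excess risk at least $h\gamma$. Assouad's lemma finishes the proof.

*Part (ii).* Let $X$ be uniform and $f_0=0$. Let $\varepsilon=0$ with probability $h=\sqrt{p/n}/80$, and let it be $\pm B$ with equal probabilities otherwise.

Fix $j$. Among the observations with $X_i=j$, let $S$ be the sum of the signs of the responses, and let $Z$ count the zero responses. If $|S|>Z$, every ERM takes a value $\pm B$ at $j$, and its conditional excess risk is $hB$.

We have $\mathbb ES^2\ge n/(2p)\ge1/2$ and $\mathbb ES^4\le\mathbb ES^2+3(\mathbb ES^2)^2\le5(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, $|S|\ge\frac12\sqrt{n/p}$ with probability at least $1/20$. By Markov's inequality, $Z\ge\frac12\sqrt{n/p}$ with probability at most $1/40$. The expected excess risk is therefore at least $hB/40$.

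*Part (iii).* The upper bound is Theorem 2.2 with $f=f^*=m$ and $t=\log n$.

For the lower bound, take $B=1$ and put $v=\mathcal M_n+1/n$. Let $\mathrm{fat}(b)$ be the largest number of points $x_j$, with levels $h_j$, such that every sign vector $\theta$ has a witness $f\in\mathcal F$ with $\theta_j(f(x_j)-h_j)\ge b$ for all $j$. By the separation theorem, the convex hull of these witnesses contains a cube of half-width $b$ on those points. Lemma A.3 therefore gives
$$\mathrm{fat}(b)\le Cn\big(v^2/b^2+v\big)\qquad\text{for }b\ge Cv.$$

Mendelson & Vershynin (2003, Theorem 1) prove that $\log N_2(\delta,\mathcal F,\mathbb X)\le C\,\mathrm{fat}(c\delta)\log(2/\delta)$ for $0<\delta<1$. By convexity, $\mathcal H=\mathcal F-\mathcal F$. Hence, for a universal $C_1>1$,
$$\log N_2(\delta,\mathcal H,\mathbb X)\le Cn\big(v^2/\delta^2+v\big)\log n\qquad(C_1v\le\delta<1).$$
If $C_1v\le\sqrt v$, Proposition 2.3(iii) with $\alpha=C_1v$ and $r=\sqrt v$ gives $\overline{\mathcal R}_n\le Cv\log^{3/2}n$. Otherwise $v>C_1^{-2}$, and the same bound follows from $\overline{\mathcal R}_n\le2$. □

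### A.5. Proof of Theorem 2.9

In both parts, $X$ is uniform on $\{1,\dots,p\}$ and $f_\theta(x)=b\theta_x$, with $\theta$ uniform on $\{0,1\}^p$. Call $\hat f$ *inaccurate* if, for every $a\in\mathbb R$, at least $p/4$ points satisfy $|\hat f(x)+a-f_\theta(x)|\ge b/4$.

As $a$ varies, the vector $(\mathbf 1\{\hat f(x)+a>b/2\})_x$ takes at most $p+1$ values. Unless $\hat f$ is inaccurate, $\theta$ lies within Hamming distance $p/4$ of one of them. For an independent copy of $\theta$, this has probability at most $(p+1)e^{-p/8}$. By Fano's inequality, it has probability at most $(I+\log2)/(p/8-\log(p+1))$ for $\theta$ itself, where $I$ is the mutual information between $\theta$ and the sample. Thus, for large $p_0$,
$$I\le p/200\quad\Longrightarrow\quad\mathbb P(\hat f\text{ is inaccurate})\ge3/4.\tag{A.6}$$

*Part (i).* Take $\varepsilon\sim N(0,1/16)$ and $b=\sqrt{p/n}/40$. Then $I\le8nb^2=p/200$. An inaccurate estimator has $\overline{\mathcal E}_{\rm LAD}\ge cb^2$, so (A.6) proves the claim.

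*Part (ii): the noise.* Put
$$L=\lceil40\sqrt{n/p}\rceil,\qquad b=\frac1{4L},\qquad\nu=\Big(\frac{pL}{200n^2}\Big)^{1/4}.$$
For large $p_0$ we have $40p_0\le L\le n/2$ and $\nu\le1$. Since $p^3\le n$, we also have $(\nu L)^4\ge40^5/200$, and hence $\nu L\ge25$.

Let $q_j\propto e^{-|j|/L}$ be a probability distribution on $\mathbb Z$. Direct summation gives
$$q_0\le\frac1{2L},\qquad\sum_{|j|\le L}q_j\ge\frac12,\qquad\sum_jj^2q_j\le2L^2.$$
Let $\xi_j$ be independent uniform signs for $|j|\le L$, independent of $\theta$, and put $\xi_j=0$ otherwise. Given $\xi$, the noise is
$$\varepsilon=b(J+S/4),\qquad J\sim q,\qquad\mathbb P(S=\pm1\mid J)=\frac{1\pm\nu\xi_J}2.$$
Both $\mathbb E\varepsilon^2$ and $\mathbb E[Y^2\mid X]$ are at most $1/4$, so the required assumptions hold.

*The information bound.* An observation is equivalent to $(X,J+\theta_X,S)$. Compare the law of the sample given $\theta$, averaged over $\xi$, with the product law in which the second coordinate has law $q$ and $S$ is uniform. By the chain rule, the first two coordinates contribute at most $n(e^{1/L}-1)^2\le4n/L^2$ to the divergence.

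Given these coordinates and $\theta$, the signs $S_i$ are independent across distinct values of $J_i$. If the value $j$ occurs $n_j$ times, its signs contribute at most
$$\log(1+\chi^2)\le\log\frac{(1+\nu^2)^{n_j}+(1-\nu^2)^{n_j}}2\le\log\cosh(n_j\nu^2)\le\frac{n_j^2\nu^4}2,$$
where $\chi^2$ is their chi-square divergence from the uniform law. Moreover $\sum_j\mathbb En_j^2\le n+n^2q_0\le n^2/L$. Hence
$$I\le\frac{4n}{L^2}+\frac{\nu^4n^2}{2L}\le\frac p{200}.$$

*The loss.* Let $w$ be the odd function with $w(z)=\min(z,1/2-z)$ on $[0,1/2]$ and $w(z)=0$ for $z>1/2$. Define
$$\phi_\xi(y)=-b\sum_l\xi_l\,w(y/b-l).$$
This function is 1-Lipschitz and compactly supported. Adding a constant makes it nonnegative without changing any excess risk. Put
$$\omega(z)=\tfrac12\big[w(z+\tfrac14)-w(z-\tfrac14)\big],\qquad A_k=\sum_jq_j\xi_j\xi_{j+k}.$$
Then $r(u):=\mathbb E[\phi_\xi(\varepsilon+bu)\mid\xi]/b$ equals
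$$r(u)=-\Lambda(u)-\nu\sum_kA_k\,\omega(u-k),\qquad\Lambda(u)=\sum_l\xi_l\sum_{j\in\mathbb Z,\ \sigma=\pm1}\frac{q_j}2\,w\Big(j+\frac\sigma4+u-l\Big).$$

For each $l$, only two points of the form $j+\sigma/4$ can contribute to $\Lambda(u)$. They are at distance $1/2$, so $w$ takes opposite values at them, and their indices $j$ are equal or adjacent. Therefore $\Lambda(0)=0$ and
$$|\Lambda(u)|\le\frac18\sum_j|q_j-q_{j+1}|\le\frac1{8L}\le\frac\nu{200}.$$
The function $\omega$ vanishes outside $[-3/4,3/4]$ and satisfies $|\omega|\le\omega(0)=1/4$. It is nonpositive for $|z|\ge1/4$. Also $A_0\ge1/2$, so $r(0)=-\nu A_0/4<0$. Since $r$ is continuous and vanishes at infinity, a Bayes predictor exists.

For each $k\ne0$, the nonzero products $\xi_j\xi_{j+k}$ are independent uniform signs. By Hoeffding's inequality and a union bound over $0<|k|\le2L$, the event $\max_{k\ne0}|A_k|\le1/100$ has probability at least $1-8Le^{-L/10^4}\ge3/4$. At most two values of $k$ contribute to $r(u)$. On this event, therefore,
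$$r(u)-r(0)\ge\frac\nu8\,\mathbf 1\{|u|\ge1/4\}-\frac\nu{100}\qquad\text{for all }u.$$

By (A.6), with probability at least $1/2$ this inequality holds and $\hat f$ is inaccurate. The Bayes risk is at most the risk of $f_\theta$, so in that case
$$\overline{\mathcal E}_{\phi_\xi}(\hat f)\ge b\nu\Big(\frac1{32}-\frac1{100}\Big)\ge c\,p^{5/8}n^{-7/8}.$$
Excess risks are nonnegative, so some fixed pair $(\theta,\xi)$ attains the asserted bound in expectation. □

## B. Proofs in Section 3

*Proof of Corollary 3.1.* Part (i) is Theorem 2.2 with $f=f^*$, combined with Proposition 2.3(ii). For part (ii), a volume argument on each support gives a uniform $B/n$-net in $\mathcal F$ of size at most $\binom dk(3n)^k$. Apply Theorem 2.5(i) to this net. □

## C. Proofs in Section 4

*Proof of Corollary 4.1.* Take $t=\log n$, and choose $\eta$ from Proposition 2.3(i). For $f\in\mathcal F$, we have $\mathcal E(f)\le\kappa\|f-f^*\|_1$ and
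$$\eta\|f-m\|\le s\eta^2+\|f-f^*\|^2/s\le s\eta^2+2\|f-f^*\|_1.$$
Substitute these bounds into (5). The exceptional event adds at most $2\kappa B/n$ to the expectation. □

*Proof of Corollary 4.2.* The uniform entropy of the Hölder ball is $\mathcal O(\delta^{-d/\varsigma})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Apply Proposition 2.3(iii) with $r=n^{-\varsigma/(2\varsigma+d)}$. Take $\alpha=0$ if $\varsigma>d/2$, and $\alpha=n^{-\varsigma/d}$ if $\varsigma<d/2$. The offset complexity is then of the stated order, and Theorem 2.2 with $t=\log n$ gives the upper bounds.

Sums of disjoint smooth bumps show that the ball contains a cube of half-width $b$ on $q+1\asymp b^{-d/\varsigma}$ points. Lemma A.3 with $b\asymp n^{-\varsigma/(2\varsigma+d)}$ and with $b\asymp n^{-\varsigma/d}$ gives the two lower bounds. □
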